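# A Sharp Rank–Frequency Law and the Optimal Rank for Muon in Lazy Low-Rank Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Which rank should a low-rank network have in order to learn a function of frequency $k$? We answer this question for infinitely wide ReLU networks with frozen random features and rank-$r$ bottlenecks, of any fixed depth, trained by full-batch Muon in the lazy regime on the sphere $\mathbb S^d$, $d\ge2$. For every rank above a constant, and for step sizes with $\sum_t\eta_t^2\le1$, we determine how many steps are needed to learn all bounded $k$-Lipschitz targets to a fixed small error. The bounds match up to constants, or up to a squared logarithm when $d=3$. They form four power laws, with transitions at $r=k^{d/4}$, $k^{d/2}$ and $k^d$. When a step is charged in proportion to the rank, the total work is smallest at $r\asymp k^{d/2}$, the square root of the number of Fourier modes, where it is of order $k^{d+5/2}$. Bounded ranks and ranks above $k^d$ need work of order at least $k^{d+3}$. So does gradient descent with bounded steps and sufficient decrease, at every rank considered.

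## 1 Introduction

A low-rank random-feature network alternates wide frozen layers with narrow trainable ones. The recent paper [1] proposes that the rank of such a network controls which frequencies it learns. It suggests that the best rank is intermediate and moves with the spectrum of the target. Its rank curves come from prescribed proxy formulas, and it ends with two questions that we take up here. Can the best rank be predicted without a sweep? How do orthogonalized updates such as Muon interact with low rank?

The two questions have a common answer. Muon moves all singular directions of a weight matrix at the same speed, so the rank limits how many directions advance in one step. The rank also limits how many independent oscillations the backpropagated signal can supply. We compute both effects and find that they balance at

$$r^\star\asymp k^{d/2}.$$

All results concern the lazy regime at infinite width, with exact gradients and exact orthogonalization. The bottlenecks keep their finite rank, so the tangent features remain random. We work with these random features themselves and do not replace them by their mean kernel.

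**Contributions.** In this setting, for any fixed depth and all ranks above a constant depending on the depth, we prove three results.

- Muon with momentum drives the population error to zero as the horizon and the output gain grow. Convergence of the dynamics is not assumed (Theorem 3.1).
- For square-summable step sizes, the number of steps needed at rank $r$ and frequency $k$ obeys a four-regime law. The upper bound holds for every input distribution. The lower bound holds for the uniform distribution, and matches up to constants when $d\ne3$ (Theorem 4.1).
- Under the same step-size condition, the product of rank and steps is minimized at $r\asymp k^{d/2}$. The minimum is smaller by a factor of order at least $\sqrt k$ than what bounded-step gradient descent with sufficient decrease can achieve (Corollary 5.1).

## 2 Related Work

This section reviews the closest results on bottleneck networks, spectral bias and Muon, and credits the tools that we borrow.

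**Low-rank random features.** The architecture is the multi-component network of Zhang, Zhao, Zhong and Zhou [19]. The convergence theorem of [1] is stated in mean-field scaling and assumes that the trajectory converges. We use the standard Gaussian scaling, so our theorem complements that statement and does not remove its hypothesis. Littwin et al. [13] derive the dynamics of infinitely wide networks with a finite bottleneck and observe faster training experimentally.

**Spectral bias.** Networks tend to fit low frequencies first [16]. On $\mathbb S^d$, the dense ReLU tangent kernel has eigenvalues of order $k^{-(d+1)}$ at frequency $k$, and the random-feature kernel has eigenvalues of order $k^{-(d+3)}$, apart from parity effects [2, 4]. These rates describe gradient descent. Muon is nonlinear in the residual even for a linearized model, so kernel eigenvalues alone do not give its speed.

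**Orthogonalized updates.** Muon [11] is a momentum form of steepest descent in the operator norm [3]. Davis and Drusvyatskiy [9] give a one-step criterion for when it improves on gradient descent. Advantages over gradient descent are proved for matrix factorization in [14] and for linear associative memory in [12]. Roy and Chakraborty [17] prove training-loss guarantees for overparameterized two-layer ReLU networks. We know of no published result that gives the joint dependence on bottleneck rank and target frequency.

**Tools.** The output gain is the lazy scaling of [6]. Our descent argument combines the analysis of greedy approximation [10] with momentum tracking [8]. Estimating singular values through polynomial approximation at dyadic scales is classical [5]. We use Dudley's inequality, Gaussian concentration and covering bounds as presented in [18].

## 3 Muon Converges Globally in the Lazy Regime

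This section defines the network and the optimizer, and reduces training to an approximation problem in the operator norm.

### 3.1 Infinite-Width Formulation

Fix $d\ge2$ and a number $L\ge2$ of trainable layers. The frozen feature maps are

$$\phi(x)=\big(w\cdot(x,1)\big)_+\in L^2(dw),\qquad \psi(a)=\sqrt2\,(u\cdot a)_+\in L^2(du),$$

where $x\in\mathbb S^d$, $a\in\mathbb R^r$, $w\sim N(0,I_{d+2})$ and $u\sim N(0,I_r/r)$. Write $\hat a=a/|a|$ and $\kappa(\tau)=\frac1\pi\big(\sqrt{1-\tau^2}+\tau(\pi-\arccos\tau)\big)$. By [7],

$$\langle\phi(x),\phi(z)\rangle=\kappa\Big(\frac{1+x\cdot z}2\Big),\qquad \langle\psi(a),\psi(a')\rangle=\frac{|a||a'|}{r}\,\kappa(\hat a\cdot\hat a').\tag{1}$$

At infinite width, independent Gaussian initial weights turn each layer into a Gaussian process. We take this limit as the model. Let $g_1:\mathbb S^d\to\mathbb R^r$, let $g_\ell:\mathbb R^r\to\mathbb R^r$ for $1<\ell<L$, and let $g_L:\mathbb R^r\to\mathbb R$. All their coordinates are independent centered Gaussian processes with the covariances (1).

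The trainable parameter $\theta=(M_1,\dots,M_L)$ consists of the increments of the channel weights. Each $M_\ell$ is a bounded linear map from the feature space to $\mathbb R^r$, or to $\mathbb R$ when $\ell=L$. The network is

$$h_1^\theta=g_1(x)+M_1\phi(x),\qquad h_\ell^\theta=g_\ell(h^\theta_{\ell-1})+M_\ell\psi(h^\theta_{\ell-1}),\qquad f_\theta=\alpha\big(h_L^{\theta/\alpha}-h_L^0\big).\tag{2}$$

Thus the output is centered and has gain $\alpha>0$. We use the norm $\|\theta\|=\max_\ell\|M_\ell\|_{\rm op}$. Its dual norm $\|\cdot\|_*$ is the sum of the nuclear norms of the blocks.

At initialization, put $h_\ell=h_\ell^0$, $\phi_1=\phi$, $\phi_\ell=\psi(h_{\ell-1})$ and $D_\ell=Dg_\ell(h_{\ell-1})$. The backpropagated signals are $b_L=1$ and $b_\ell=D_{\ell+1}^\top b_{\ell+1}$. The linearization of the network is

$$J\theta(x)=\sum_{\ell=1}^L b_\ell(x)\cdot M_\ell\phi_\ell(x).\tag{3}$$

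Let $\mu$ be a probability measure on $\mathbb S^d$, with $L^2$ norm $\|\cdot\|_\mu$. The loss is $\mathcal L(\theta)=\frac12\|f_\theta-y\|_\mu^2$. Starting from $\theta_0=0$, Muon computes

$$G_t=\nabla\mathcal L(\theta_t),\qquad P_t=\beta P_{t-1}+(1-\beta)G_t,\qquad \theta_{t+1}=\theta_t-\eta_t\operatorname{polar}(P_t).\tag{4}$$

Here $\beta\in[0,1)$ and $P_0=G_0$. The polar map replaces the nonzero singular values of each block by one. Constants $c,C$ depend only on $d$ and $L$ unless indicated otherwise.

**Theorem 3.1 (Global convergence).** *There is $r_0=r_0(L)$ such that the following holds for every $r\ge r_0$, every $\mu$ and every $y\in L^2(\mu)$. Run (4) for $T$ steps of size $\eta$, and assume $B:=\eta T\le\alpha\sqrt r$. For any random parameter $\theta^\star$ with $R^2:=\mathbb E\|\theta^\star\|^2\le B^2$,*

$$\mathbb E\|f_{\theta_T}-y\|_\mu\le\mathbb E\|J\theta^\star-y\|_\mu+\frac RB\|y\|_\mu+C\eta\sqrt{\frac T{1-\beta}}+C\Big(\frac{B^6}{\alpha^2r}\Big)^{1/4}.\tag{5}$$

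*In particular, at fixed rank, the choice $\eta=T^{-3/4}$ and $\alpha=T$ gives $\mathbb E\|f_{\theta_T}-y\|_\mu\to0$ as $T\to\infty$.*

**Proof idea.** Pairing the gradient with $\theta_t-\theta^\star$ bounds its nuclear norm from below. Up to controlled errors, a Muon step lowers the loss by $\eta$ times that norm. Appendix B gives the details. $\square$

## 4 The Rank–Frequency Law

This section determines how large $\|\theta^\star\|$ must be in order to represent frequency $k$ at rank $r$.

Let $\mathcal F_k$ be the class of functions $y:\mathbb S^d\to[-1,1]$ that are $k$-Lipschitz for the geodesic distance. By Bernstein's inequality, it contains every spherical polynomial of degree at most $k$ that is bounded by one. Put $\rho=\min(r^{1/d},k)$.

**Mechanism summary.** Each term of (3) is a product of two factors. The part of $b_\ell$ at frequency $j$ has size $j^{-1/2}$, because $b_\ell$ contains ReLU gates. The part of $\phi_\ell$ at frequency $m$ has size $m^{-3/2}$. Three considerations govern the pair $(j,m)$.

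1. To produce frequency $k$, one of the factors must oscillate that fast, so we take $\max(j,m)=k$.
2. Features of frequency at most $m$ provide about $rm^d$ weights, and there are about $k^d$ modes to fit. Hence $m\ge k/\rho$.
3. The fit has Euclidean size $j^{1/2}m^{3/2}k^{d/2}$, and it can be spread over $\min(j,m,\rho)^d$ singular directions.

Call a pair $(j,m)\in[1,k]^2$ *admissible* if it satisfies the first two conditions. The third suggests the operator norm

$$\Lambda(j,m)=j^{1/2}m^{3/2}\Big(\frac k{\min(j,m,\rho)}\Big)^{d/2},\qquad \Lambda=\min_{(j,m)\text{ admissible}}\Lambda(j,m).\tag{6}$$

On the edge $m=k$, the minimum is at $j=\rho$. On the edge $j=k$, it is at $m=\max(\rho,k/\rho)$ if $d\ge3$, and at $m=k/\rho$ if $d=2$. Comparing the two edges gives, for $d\ge3$:

| Rank | Best $(j,m)$ | Steps $\Lambda^2$ | Work $r\Lambda^2$ |
|---|---|---|---|
| $r\le k^{d/4}$ | $(\rho,k)$ | $k^{d+3}r^{-1+1/d}$ | $k^{d+3}r^{1/d}$ |
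| $k^{d/4}\le r\le k^{d/2}$ | $(k,k/\rho)$ | $k^{d+4}r^{-1-3/d}$ | $k^{d+4}r^{-3/d}$ |
| $k^{d/2}\le r\le k^d$ | $(k,\rho)$ | $k^{d+1}r^{-1+3/d}$ | $k^{d+1}r^{3/d}$ |
| $r\ge k^d$ | $(k,k)$ | $k^4$ | $k^4r$ |

For $d=2$, the last two values of $\Lambda^2$ are $k^4r^{-1/2}$ and $k^3$. Set $\nu=1$ if $d\ne3$, and $\nu=1+\log_+(\rho^2/k)$ if $d=3$. The main theorem shows that this count is correct.

**Theorem 4.1 (Rank–frequency law).** *Fix $d\ge2$, $L\ge2$ and $\beta\in[0,1)$. There are $\varepsilon_0,c>0$, and for each $\varepsilon>0$ there are $C_\varepsilon\ge1$ and $c_\varepsilon\in(0,1]$, with the following property. Let $k\ge2$, $r\ge r_0$ and $T\ge1$ be integers, and let the gain satisfy*

$$\alpha^2r\ge C_\varepsilon T^3.\tag{7}$$

*(a) Suppose $T\ge C_\varepsilon\Lambda^2$. Then for every $\mu$ and every $y\in\mathcal F_k$, Muon with $\eta_t=c_\varepsilon/\sqrt T$ satisfies $\mathbb E\|f_{\theta_T}-y\|_\mu\le\varepsilon$.*

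*(b) Suppose $T\le c\Lambda^2/\nu^2$ and $\mu$ is uniform. Then there are an integer $n\in[k/2,k]$ and a point $w\in\mathbb S^d$ such that the target $y(x)=\cos(n\arccos(w\cdot x))\in\mathcal F_k$ satisfies*

$$\mathbb E\inf_{\|\theta\|\le\sqrt T}\|f_\theta-y\|_\mu\ge\varepsilon_0.$$

*In particular, every $T$-step run of Muon with $\sum_t\eta_t^2\le1$ has expected error at least $\varepsilon_0$ on this target, even if its step sizes are chosen adaptively.*

The last assertion follows from $\|\theta_T\|\le\sum_t\eta_t\le\sqrt T$. For unrestricted schedules, the theorem identifies the least total step length $\sum_t\eta_t$ as $\Lambda$, up to constants and the factor $\nu$.

**Proof idea.** For (a), cover the sphere by cells of size $1/m$. On each cell we seek a vector $v\in\mathbb R^r$ with $b_1(x)\cdot v\approx y(x)$. We obtain it by correlating $y$ with an independent component of $b_1$ that oscillates at frequency $j$. The other components can be much larger and would swamp this signal. We suppress them by making $v$ orthogonal to their values on a net inside the cell, which uses only a small fraction of the $r$ channels.

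For (b), we build a high-frequency test function orthogonal to everything that features of frequency below $ck/\rho$ can produce. A dimension count shows that it still correlates with the target. We then bound the nuclear norm of its gradient scale by scale. Appendices C and D contain the proofs. $\square$

## 5 Choosing the Rank

This section converts the law into a rule for the rank.

At a fixed width and batch size, the cost of a forward and backward pass is proportional to $r$. An orthogonalization iteration costs no more, up to a constant, when $r$ is below the batch size. We therefore call $rT$ the *work* of a run.

**Corollary 5.1 (Square-root rule).** *Let $\mu$ be uniform, $\varepsilon<\varepsilon_0$ and $r\ge r_0$, and assume (7). Say that a method succeeds if its expected error is at most $\varepsilon$ on every $y\in\mathcal F_k$.*

*(i) At rank $r=\lceil k^{d/2}\rceil$, Muon succeeds with $\sum_t\eta_t^2\le1$ and work $O_\varepsilon(k^{d+5/2})$.*

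*(ii) If Muon with $\sum_t\eta_t^2\le1$ succeeds at rank $r$, then*

$$rT\ge c\,\lambda\,k^{d+5/2},\qquad \lambda=\max\big(r/k^{d/2},\,k^{d/2}/r\big)^{1/d}.$$

*(iii) Consider gradient descent with steps $\eta_t\le1$ satisfying $\mathcal L(\theta_{t+1})\le\mathcal L(\theta_t)-\frac{\eta_t}2\|G_t\|_F^2$. If it succeeds at rank $r$, then $rT\ge ck^{d+3}$.*

*Proof.* Part (i) is Theorem 4.1(a). For (ii), use Theorem 4.1(b) and the table. In the first row, $r\Lambda^2\ge k^{d+3}$ and $\lambda\le\sqrt k$. In the second row, $r\Lambda^2=\lambda^3k^{d+5/2}$. In both rows $\nu=1$. In the last two rows, $r\Lambda^2\ge\lambda^3k^{d+5/2}$ and $\nu\le C\lambda$ if $d\ge3$, while $r\Lambda^2\ge\lambda k^{9/2}$ if $d=2$. Part (iii) is proved at the end of Appendix D. $\square$

Every work-minimizing rank is therefore within a constant factor of $k^{d/2}$. At that rank, the construction uses as many spatial cells as channels. The active part of the weight matrix is square, with about one entry per Fourier mode. Equivalently, a work budget $W$ is best spent at rank $W^{d/(2d+5)}$, where it reaches frequency $W^{2/(2d+5)}$.

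The law also qualifies the picture in [1]. The step count $\Lambda^2$ never increases with $r$, so in this regime low rank gives no improvement in order at an equal number of steps. The interior optimum comes from the second row of the table, where the number of steps falls faster than the rank grows.

## 6 Conclusion

For lazy low-rank networks trained by Muon with square-summable steps, the work-optimal rank is intermediate, and its order is the square root of the number of modes to be learned. The same rule holds at every fixed depth.

Several questions remain. We do not treat feature learning, finite width or minibatch noise. The constants depend on dimension, depth and accuracy, and a logarithmic gap in the step count remains for $d=3$. Finally, schedules that are not square-summable might cover the necessary distance $\Lambda$ in fewer steps, and their best rank could be different.

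## References

[1] Anonymous. Global convergence and better spectral bias in low-rank neural networks. Submitted to NeurIPS 2026.

[2] R. Basri, D. Jacobs, Y. Kasten, and S. Kritchman. The convergence rate of neural networks for learned functions of different frequencies. *NeurIPS*, 2019.

[3] J. Bernstein and L. Newhouse. Old optimizer, new norm: An anthology. arXiv:2409.20325, 2024.

[4] A. Bietti and F. Bach. Deep equals shallow for ReLU networks in kernel regimes. *ICLR*, 2021.

[5] M. Birman and M. Solomyak. Estimates of singular numbers of integral operators. *Russian Mathematical Surveys*, 32, 1977.

[6] L. Chizat, E. Oyallon, and F. Bach. On lazy training in differentiable programming. *NeurIPS*, 2019.

[7] Y. Cho and L. Saul. Kernel methods for deep learning. *NeurIPS*, 2009.

[8] A. Cutkosky and H. Mehta. Momentum improves normalized SGD. *ICML*, 2020.

[9] D. Davis and D. Drusvyatskiy. When do spectral gradient updates help in deep learning? arXiv:2512.04299, 2025.

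[10] R. DeVore and V. Temlyakov. Some remarks on greedy algorithms. *Advances in Computational Mathematics*, 5, 1996.

[11] K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. Blog post, 2024.

[12] J. Kim, E. Nichani, D. Wu, A. Bietti, and J. D. Lee. Sharp capacity scaling of spectral optimizers in learning associative memory. arXiv:2603.26554, 2026.

[13] E. Littwin et al. Implicit acceleration and feature learning in infinitely wide neural networks with bottlenecks. arXiv:2107.00364, 2021.

[14] J. Ma, Y. Huang, Y. Chi, and Y. Chen. Preconditioning benefits of spectral orthogonalization in Muon. arXiv:2601.13474, 2026.

[15] D. J. Newman and H. S. Shapiro. Jackson's theorem in higher dimensions. In *On Approximation Theory*, Birkhäuser, 1964.

[16] N. Rahaman et al. On the spectral bias of neural networks. *ICML*, 2019.

[17] A. Roy and S. Chakraborty. Training-loss guarantees for Muon with finite-step Newton–Schulz orthogonalization. arXiv:2610.03306, 2026.

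[18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[19] S. Zhang, H. Zhao, Y. Zhong, and H. Zhou. Structured and balanced multi-component and multi-layer neural networks. arXiv:2407.00765, 2024.

## A Regularity of the Random Network

This section collects estimates that are uniform in the rank.

For a random vector or matrix $X$, let $\|X\|_p$ be the $L^p(\mathbb P)$ norm of its Hilbert or operator norm. Each moment bound below holds once $r$ exceeds a constant depending on $p$ and $L$, and its constant may depend on $p$. We choose $r_0(L)$ so that Lemma A.2 holds for $p=4$ and Lemma A.4 holds.

Let $F$ be a subseries of the Taylor series of $\kappa$, whose coefficients are nonnegative. Let $g_F$ be a centered Gaussian process with covariance $r^{-1}|a||a'|F(\tau)$, where $\tau=\hat a\cdot\hat a'$. Differentiation gives

$$r\,\mathbb E\big[\nabla g_F(a)\nabla g_F(a')^\top\big]=F'(\tau)I+U,\quad U=(F-\tau F')\hat a\hat a'^\top+F''(\hat a'-\tau\hat a)(\hat a-\tau\hat a')^\top.\tag{8}$$

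For $F=\kappa$ and $\tau=\cos\vartheta$, we have $F'=1-\vartheta/\pi$, and each term of $U$ has norm $\sin\vartheta/\pi$. Hence $Dg_\ell(a)$ has independent $N(0,1/r)$ entries for $\ell\ge2$, and for unit vectors $\zeta,\xi$,

$$\operatorname{Var}\big(\zeta^\top(Dg_\ell(a)-Dg_\ell(a'))\xi\big)\le2\angle(a,a')/r.\tag{9}$$

We take the versions of these processes that are positively homogeneous and $C^1$ away from the origin. At the origin we set $Dg_\ell=0$ and $D\psi=0$. The chain rule then holds almost everywhere along parameter segments, because a Lipschitz path has zero derivative almost everywhere on its zero set.

**Lemma A.1.** *For $\ell\ge2$, $a_0\ne0$ and $0<\vartheta\le\pi$,*

$$\Big\|\sup_{\angle(a,a_0)\le\vartheta}\|Dg_\ell(a)-Dg_\ell(a_0)\|_{\rm op}\Big\|_p\le C\sqrt\vartheta,\qquad \|\operatorname{Lip}(g_\ell)\|_p\le C.$$

*Proof.* Consider the process $\zeta^\top(Dg_\ell(a)-Dg_\ell(a_0))\xi$, indexed by a spherical cap and two unit balls. By (9), its canonical diameter is at most $C\sqrt{\vartheta/r}$. Its covering number at radius $s\sqrt{\vartheta/r}$ is at most $(C/s)^{4r}$. Dudley's inequality and Gaussian concentration give the first bound. Taking $\vartheta=\pi$ gives the second. $\square$

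**Lemma A.2.** *Let $X$ be any $b_\ell$, or the matrix $\mathcal D=D_{L-1}\cdots D_2$, which is $I$ when $L=2$. Let $z^*=2(x\cdot z)x-z$. Then $\|X(x)\|_p+\|\phi_\ell(x)\|_p\le C$, and*

$$\|X(x)-X(z)\|_p\le C|x-z|^{1/2},\qquad \|\phi_\ell(z)+\phi_\ell(z^*)-2\phi_\ell(x)\|_p\le C|x-z|^{3/2}.$$

*Proof.* Given the earlier layers, any linear combination of values of $h_\ell$ has law $N(0,s^2I_r)$, where $s$ is the norm of the same combination of values of $\phi_\ell$. In particular, $|h_\ell|^2/r=|\phi_{\ell+1}|^2$ is a product of $\ell$ independent $\chi^2_r/r$ variables. It has bounded positive and negative moments.

The map $\psi$ is $\sqrt{2/r}$-Lipschitz. Polar coordinates in a plane containing $a$ and $v$ give

$$|\psi(a+v)+\psi(a-v)-2\psi(a)|^2=2\,\mathbb E_u\big(|u\cdot v|-|u\cdot a|\big)_+^2\le\frac{4|v|^3}{r|a|}.$$

The analogous bounds hold for $\phi$, and $|z+z^*-2x|=|x-z|^2$. Now argue by induction on $\ell$, with $a=h_\ell(x)$ and $v=h_\ell(z)-h_\ell(x)$, using Hölder's inequality. The first differences of $\phi_\ell$ and $h_\ell/\sqrt r$ are $O(|x-z|)$ in $L^p$, and their second differences are $O(|x-z|^{3/2})$.

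Since $\angle(a,a+v)\le\pi|v|/|a|$, the angle between $h_{\ell-1}(x)$ and $h_{\ell-1}(z)$ is $O(|x-z|)$ in $L^p$. Applying Lemma A.1 conditionally gives $\|D_\ell(x)-D_\ell(z)\|_p\le C|x-z|^{1/2}$. The bounds for products follow by telescoping. $\square$

**Lemma A.3.** *For $x\ne z$, let $\hat\tau$ be the cosine of the angle between $h_{L-1}(x)$ and $h_{L-1}(z)$. Let $\tau=\kappa^{\circ(L-1)}((1+x\cdot z)/2)$. Then*

$$\tau\ge1/\pi,\qquad c|x-z|^2\le1-\tau\le|x-z|^2/4,\qquad \big\||x-z|^2/(1-\hat\tau^2)\big\|_p\le C.$$

*Moreover, $(1-\hat\tau)/(1-\tau)\to1$ in probability as $r\to\infty$, uniformly in $x\neq z$.*

*Proof.* The function $s\mapsto1-\kappa(1-s)$ is increasing and concave on $[0,2]$, and lies between $s/2$ and $s$. Together with $\kappa(0)=1/\pi$, this gives the deterministic claims. It also shows that this function does not increase relative errors.

Given the earlier layers, $h_\ell(x)$ and $h_\ell(z)$ are positive multiples of $a$ and $\varrho a+\sqrt{1-\varrho^2}\,a'$. Here $a,a'$ are independent standard Gaussian vectors and $\varrho\ge0$. Their cosine $\hat\varrho$ satisfies $1-\hat\varrho^2=(1-\varrho^2)X_\ell$, where $X_\ell$ is the ratio of a $\chi^2_{r-1}$ variable to a $\chi_r^2$ variable.

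Uniformly in $\varrho$, we have $X_\ell\to1$ and $\hat\varrho-\varrho\to0$ in probability. Hence $(1-\hat\varrho)/(1-\varrho)\to1$. The next correlation is $\kappa(\hat\varrho)$, so the convergence propagates through the layers. Finally, $1-\kappa(\hat\varrho)^2\ge(1-\hat\varrho^2)/4$. Thus $1-\hat\tau^2\ge c|x-z|^2\prod_\ell X_\ell$, which gives the moment bound. $\square$

**Lemma A.4.** *Let $B\le\alpha\sqrt r$, and let $J_\theta$ be the derivative of $f_\theta$, viewed as a map from the norm $\|\cdot\|$ to $L^2(\mu)$. There are random variables $K,\omega$ with $\mathbb EK^2\le C$ and $\mathbb E\omega^2\le CB/(\alpha\sqrt r)$ such that*

$$\|J_\theta\|\le K,\qquad \|J_\theta-J\|\le\omega\qquad\text{whenever }\|\theta\|\le B.$$

*Proof.* Fix $x$, put $s=B/\alpha\le\sqrt r$, and let $\Delta_\ell=\sup_{\|\theta\|\le s}|h_\ell^\theta-h_\ell|$. Then $\Delta_1\le s$ and

$$\Delta_\ell\le(\operatorname{Lip}(g_\ell)+\sqrt2)\Delta_{\ell-1}+s|\phi_\ell|.$$

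Hence $\|\Delta_\ell\|_p\le Cs$, and the features change by $O(s/\sqrt r)$ in $L^p$.

The Jacobian of layer $\ell$ is $Dg_\ell(h^\theta_{\ell-1})+M_\ell D\psi(h^\theta_{\ell-1})$. Its second term has norm at most $s\sqrt{2/r}$. Since $(\Delta_{\ell-1},h_{\ell-1})$ is independent of $g_\ell$, Lemma A.1 applies conditionally to the first term, with $\vartheta=\pi\min(1,\Delta_{\ell-1}/|h_{\ell-1}|)$. The supremum of the change in this Jacobian is therefore $O((s/\sqrt r)^{1/2})$ in $L^p$. Multiply these bounds as in (3), then square and integrate over $\mu$. $\square$

**Lemma A.5.** *For $m\ge1$, let $(x_i)$ be a maximal $1/m$-separated subset of $\mathbb S^d$. There is a partition of unity $(\chi_i)$, with $\chi_i$ supported in $\{|x-x_i|\le2/m\}$, that has the following property. For every matrix $V$ with columns $v_i\in\mathbb R^r$ there is $M$, depending linearly on $V$, with*

$$M\phi(x)=\sum_i\chi_i(x)v_i,\qquad \|M\|_{\rm op}\le Cm^{3/2}\|V\|_{\rm op}.$$

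*Proof.* All Taylor coefficients of $s\mapsto\kappa((1+s)/2)$ are positive. Its second derivative is $(2\pi)^{-1}(1-s)^{-1/2}(3+s)^{-1/2}$. By Darboux's theorem, its coefficients of order $l\ge2$ are therefore comparable to $l^{-5/2}$, and so to those of $(1-s)^{3/2}$.

On harmonics of degree $n$, the eigenvalue of $(x\cdot z)^l$ is nonnegative. It vanishes for $l<n$ and is positive for $l=n$. By Rodrigues' formula, the eigenvalue of $(1-x\cdot z)^{3/2}$ is $C_d\Gamma(n-\frac32)/\Gamma(n+d+\frac32)$. So the kernel of $\phi$ has eigenvalues at least $c(1+n)^{-d-3}$, and its RKHS norm satisfies

$$\|u\|^2_{\rm RKHS}\le C\|u\|^2_{H^{(d+3)/2}}\le C\|u\|_{L^2}\|u\|_{H^{d+3}}.$$

Take the usual smooth partition of unity, whose derivatives of order $l$ are $O(m^l)$. By bounded overlap, $u=\sum_is_i\chi_i$ has $\|u\|_{\rm RKHS}^2\le Cm^3\sum_is_i^2$. Let $\xi_i$ be the vector of least norm with $\langle\xi_i,\phi(x)\rangle=\chi_i(x)$, and set $M=\sum_iv_i\otimes\xi_i$. $\square$

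## B Proof Details for Global Convergence

This section proves Theorem 3.1 through a pathwise recursion.

Write $e_t=f_{\theta_t}-y$, $\ell_t=\|e_t\|_\mu$, $J_t=J_{\theta_t}$ and $O_t=\operatorname{polar}(P_t)$. All iterates have norm at most $B$, so Lemma A.4 applies.

**Step 1: one-step descent.** For $s\le t$, we have $G_s-G_t=J_s^*(e_s-e_t)+(J_s-J_t)^*e_t$. Hence $\|G_s-G_t\|_*\le K^2\eta(t-s)+2\omega\ell_t$. The momentum is a convex combination of past gradients with mean lag at most $\beta/(1-\beta)$. Therefore

$$\langle G_t,O_t\rangle\ge\|G_t\|_*-2\|P_t-G_t\|_*\ge\|G_t\|_*-\frac{2\beta K^2\eta}{1-\beta}-4\omega\ell_t.$$

The increment $e_{t+1}-e_t$ has norm at most $K\eta$ and lies within $2\omega\eta$ of $-\eta J_tO_t$. With $S=2K\eta/\sqrt{1-\beta}$, it follows that

$$\ell_{t+1}^2\le\ell_t^2-2\eta\big(\|G_t\|_*-6\omega\ell_t\big)+S^2.\tag{10}$$

**Step 2: a lower bound on the gradient.** Put $R_t=\|\theta^\star\|+\eta t$. Then $\|\theta_t-\theta^\star\|\le R_{t+1}$, and

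$$\|J_t(\theta_t-\theta^\star)-e_t\|_\mu\le\|J\theta^\star-y\|_\mu+2\omega R_T.$$

Pairing with $e_t$ gives

$$\|G_t\|_*-6\omega\ell_t\ge\frac{\ell_t(\ell_t-\bar e)}{R_{t+1}},\qquad \bar e:=\|J\theta^\star-y\|_\mu+8\omega R_T.\tag{11}$$

**Step 3: the recursion.** Let $a=\eta/R_{t+1}$ and $q_t=(\ell_t-\bar e)_+$. By (10) and (11),

$$\ell_{t+1}^2\le\big((1-a)\ell_t+a\bar e\big)^2+S^2\le\big(\bar e+(1-a)q_t\big)^2+S^2.$$

The triangle inequality in $\mathbb R^2$ gives $q_{t+1}^2\le(1-a)^2q_t^2+S^2$. Since $1-a=R_t/R_{t+1}$, we obtain $R_{t+1}^2q_{t+1}^2\le R_t^2q_t^2+R_T^2S^2$. Summing over $t$,

$$\ell_T\le\bar e+\frac{\|\theta^\star\|}B\|y\|_\mu+S\sqrt T.$$

Taking expectations and using Cauchy–Schwarz on $\omega R_T$ proves (5).

For the last claim of the theorem, Lipschitz functions are dense in $L^2(\mu)$. By Proposition C.1 below and rescaling, the first term of (5) can be made arbitrarily small with a $\theta^\star$ that does not depend on $T$. The other three terms tend to zero. $\square$

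## C Detailed Proof of the Upper Bound

This section constructs a parameter of norm $O(\Lambda)$ that fits the target.

**Proposition C.1.** *Let $\varepsilon>0$, $r\ge r_0$, $k\ge2$ and $y\in\mathcal F_k$. On an extension of the probability space there is a random $\theta^\star$ with*

$$\sup_x\|J\theta^\star(x)-y(x)\|_2\le\varepsilon,\qquad \mathbb E\|\theta^\star\|^2\le C_\varepsilon\Lambda^2.$$

Theorem 4.1(a) follows by inserting this proposition, at accuracy $\varepsilon/4$, into (5). Choose $c_\varepsilon$ so that the third term is at most $\varepsilon/4$. Then enlarge $C_\varepsilon$ so that $R\le B$ and the second and fourth terms are also at most $\varepsilon/4$.

*Proof.* We use only the first layer, and write $b=b_1$. Fix a small $\delta>0$. By Lemma A.5, it suffices to find a scale $m$ and vectors $v_i$ such that

$$\|b(x)\cdot v_i-y(x)\|_2\le C\sqrt\delta\ \text{ for }|x-x_i|\le2/m,\qquad m^3\,\mathbb E\|V\|_{\rm op}^2\le C_\delta\Lambda^2.\tag{12}$$

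Let $r_1=r_1(\delta,d,L)\ge\delta^{-3d}$ be a sufficiently large constant. Integrals are taken against the uniform probability measure.

**Step 1: bounded rank.** Suppose $r<r_1$. Take $m=k/\delta^3$ and $v_i=y(x_i)b(x_i)/(|b(x_i)|^2+\delta^2)$, so that $|v_i|\le1/\delta$. Then

$$b(x)\cdot v_i-y(x)=(b(x)-b(x_i))\cdot v_i-\frac{\delta^2y(x_i)}{|b(x_i)|^2+\delta^2}+y(x_i)-y(x).$$

The first term is $O(\sqrt\delta)$ in $L^2$ by Lemma A.2. The square of the second is at most $\delta/|b(x_i)|$. This has expectation $O(\delta)$, because $|b(x_i)|^2$ is distributed as a product of $L-1$ independent $\chi_r^2/r$ variables. The last difference is $O(\delta^3)$.

Also $m^3\|V\|_F^2\le C_\delta k^{d+3}$, while every admissible pair has $\Lambda(j,m)\ge(k/\rho)^{(d+3)/2}$. Since $\rho$ is bounded, (12) follows. From now on, $r\ge r_1$.

**Step 2: scales.** Let $(j_0,m_0)$ attain the minimum in (6). If $m_0=k$, put $(j,m)=(j_0,k/\delta)$. Otherwise $j_0=k$, and we put $(j,m)=(k/\delta,\min(k,m_0/\delta^3))$. In both cases

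$$N:=\max(j,m)=k/\delta,\qquad \min(j,m)\le\delta N,\qquad N/m\le\delta^2r^{1/d}.\tag{13}$$

**Step 3: an independent component at frequency $j$.** Since $\kappa''(s)=\pi^{-1}(1-s^2)^{-1/2}$, the Taylor coefficients of $\kappa$ satisfy $\kappa_n\asymp n^{-5/2}$ for even $n\ge2$. Let $F(s)=\sum\kappa_ns^n$, summed over even $n\in[4j^2,8j^2]$. For these $n$ we have $|s|^{n-2}\le e^{-j^2(1-s^2)}$. Hence

$$F'(1)\asymp j^{-1},\qquad |F|+|F'|+(1-s^2)|F''|\le Cj^{-1}\big(1+j^2(1-s^2)\big)^{-d}.\tag{14}$$

Realize $g_L$ as a sum of independent processes $g_F+g_{\kappa-F}$. This splits $b=\mathcal D^\top\nabla g_L(h_{L-1})$ as $b'+b''$. Given the hidden layers, (8) shows that $b'$ has covariance

$$\Sigma(z,x)=r^{-1}\mathcal D(z)^\top\big(F'(\hat\tau)I+U\big)\mathcal D(x),\qquad \operatorname{rank}U\le2.$$

Put $\gamma(z,x)=r\|\Sigma(z,x)\|_{\rm op}$ and $\gamma_0(z,x)=j^{-1}(1+j|x-z|)^{-2d}$. With $\tau=\tau(z,x)$ as in Lemma A.3, we claim that

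$$\|\gamma\|_4\le C\gamma_0,\qquad \|\operatorname{tr}\Sigma-F'(\tau)\|_2\le C\big(\delta+|x-z|^{1/2}\big)\gamma_0.\tag{15}$$

By (14) and Lemma A.3, every fixed moment of $(|F'(\hat\tau)|+\|U\|_{\rm op})/\gamma_0$ is bounded once $r_1$ is large. Lemma A.2 then gives the first bound. It also shows that $U$ contributes $O(\gamma_0/r)$ to the trace.

For the remaining term, suppose $|(1-\hat\tau)/(1-\tau)-1|\le s\le1/4$. Then $\hat\tau>0$, and the mean value theorem with (14) gives $|F'(\hat\tau)-F'(\tau)|\le Cs\gamma_0$. By Lemma A.3 and uniform integrability, $(F'(\hat\tau)-F'(\tau))/\gamma_0\to0$ in $L^4$ as $r\to\infty$, uniformly in $j,x,z$.

Next, $\mathcal D(x)$ is a product of independent Gaussian matrices, so $r^{-1}\|\mathcal D(x)\|_F^2\to1$ in $L^4$. Replacing one factor by $\mathcal D(z)$ changes the normalized trace by $O(|x-z|^{1/2})$ in $L^4$. This proves (15) for large $r_1$.

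**Step 4: an approximate identity.** Let $B_i=\{z:|z-x_i|\le3/m\}$ and $Z=\int_{B_i}F'(\tau(z,x_i))\,dz$. The integrand is nonnegative, at most $C\gamma_0$, and at least $c/j$ when $|z-x_i|\le1/N$. Since $d\ge2$,

$$Z\asymp j^{-1}N^{-d},\qquad \int_{|z-x|\le6/m}\gamma_0(z,x)|z-x|^s\,dz\le CZN^{-s}\quad(0\le s\le1).\tag{16}$$

For $|x-x_i|\le2/m$, we have $\int_{B_i}F'(\tau(z,x))\,dz=(1+O(\delta))Z$. Indeed, if $j\le\delta m$, both integrands equal $(1+O(\delta^2))F'(1)$ on $B_i$. If $m\le\delta j$, both integrals differ from the integral over the whole sphere by at most $C\int_{|z-x|>1/m}\gamma_0\le C\delta Z$. Since $y$ is Lipschitz and $k/N=\delta$, (16) now gives

$$\Big|Z^{-1}\int_{B_i}F'(\tau(z,x))\,y(z)\,dz-y(x)\Big|\le C\delta.\tag{17}$$

**Step 5: the vectors.** Let $\mathcal G$ be the set of points $z$ such that

$$\int\gamma(z,z')\,dz'\le\delta^{-1}j^{-d-1},\qquad \int_{|z'-z|\le6/m}\gamma(z,z')\,dz'\le\delta^{-1}Z.$$

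This set depends only on the hidden layers. By (15), (16) and Markov's inequality, $\mathbb P(z\notin\mathcal G)\le C\delta^4$.

Choose in each $B_i$ a deterministic net of at most $\delta r$ points, with covering radius $C/(m(\delta r)^{1/d})$. Let $Q_i$ be the orthogonal projection in $\mathbb R^r$ onto the orthogonal complement of the values of $b''$ on this net. The increments of $b''$ have no larger second moment than those of $b$. So Lemma A.2 and (13) give

$$\mathbb E|Q_ib''(x)|^2\le\frac C{m(\delta r)^{1/d}}\le\frac Cj\qquad(x\in B_i).\tag{18}$$

Define

$$v_i=Z^{-1}Q_i\int_{B_i\cap\mathcal G}y(z)\,b'(z)\,dz.$$

Condition on the hidden layers and on $g_{\kappa-F}$. Then $V$ is a centered Gaussian matrix. The second condition in the definition of $\mathcal G$ gives

$$\|\operatorname{Cov}(v_i)\|_{\rm op}\le\frac{Cm^{-d}}{\delta rZ}\le\frac{Cj}{\delta r}\Big(\frac Nm\Big)^d\le C\delta^3j.\tag{19}$$

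**Step 6: the error.** The conditional mean of $b(x)\cdot v_i$ is

$$Z^{-1}\int_{B_i\cap\mathcal G}y(z)\operatorname{tr}\big(Q_i\Sigma(z,x)\big)\,dz.$$

Removing $Q_i$ changes the trace by at most $\delta\gamma$, since $\operatorname{rank}(I-Q_i)\le\delta r$. By (15) and (16), replacing the trace by $F'(\tau)$ therefore costs $C(\delta+N^{-1/2})\le C\sqrt\delta$ in $L^2$. Removing $\mathcal G$ then costs $C\delta^2$. By (17), the conditional mean is within $C\sqrt\delta$ of $y(x)$ in $L^2$.

For centered jointly Gaussian vectors, Wick's formula gives

$$\operatorname{Var}(X\cdot Y)\le2\|\operatorname{Cov}Y\|_{\rm op}\operatorname{tr}\operatorname{Cov}X.$$

Since $\mathbb E\operatorname{tr}\Sigma(x,x)\le C/j$, (19) bounds the expected conditional variance of $b'(x)\cdot v_i$ by $C\delta^3$. By (18) and (19), also $\mathbb E(b''(x)\cdot v_i)^2\le C\delta^3$. This proves the first half of (12).

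**Step 7: the operator norm.** For vectors $a_i\in\mathbb R^r$, put $p(z)=y(z)\mathbf 1_{\mathcal G}(z)\sum_i\mathbf 1_{B_i}(z)Q_ia_i$. Bounded overlap gives $\int|p|^2\le Cm^{-d}\sum_i|a_i|^2$. By Schur's test and the first condition in the definition of $\mathcal G$,

$$\operatorname{Var}\Big(\sum_ia_i\cdot v_i\Big)\le\frac1{rZ^2}\iint\gamma(z,z')|p(z)||p(z')|\le\sigma^2\sum_i|a_i|^2,\qquad \sigma^2=\frac{Cj}{\delta r}\Big(\frac N{\min(j,m)}\Big)^d.$$

The unit sphere of $\mathbb R^r$ has a $\frac12$-net with at most $5^r$ points. Gaussian concentration on this net gives, conditionally,

$$\mathbb E\|V\|_{\rm op}^2\le C\Big(\sup_{|\xi|=1}\mathbb E|V^\top\xi|^2+r\sigma^2\Big)\le\frac{CjN^d}\delta\Big(\frac1r+\frac1{\min(j,m)^d}\Big).$$

The last inequality uses (19) for each of the $O(m^d)$ columns. Finally, $(j,m,N)$ differs from $(j_0,m_0,k)$ by factors bounded in terms of $\delta$, and $r\ge\rho^d$. Hence $m^3\mathbb E\|V\|_{\rm op}^2\le C_\delta\Lambda(j_0,m_0)^2$. $\square$

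## D Detailed Proof of the Lower Bounds

This section proves Theorem 4.1(b) and Corollary 5.1(iii) with one test function. Throughout, $\mu$ is uniform.

**Step 1: a random target.** Draw an integer $n\in[k/2,k]$ and a point $w\in\mathbb S^d$ uniformly, independently of the network. Let $y(x)=\cos(n\arccos(w\cdot x))$, a polynomial of degree $n$. Let $Y$ be its harmonic component of degree $n$, normalized in $L^2(\mu)$.

Then $\langle y,Y\rangle\ge c_0$ for some $c_0=c_0(d)>0$. To see this, write the unnormalized component as $\cos n\vartheta-p(\cos\vartheta)$ with $\deg p<n$. Its squared norm is at least

$$c\int_0^\pi\big[(\cos n\vartheta-p(\cos\vartheta))\sin^d\vartheta\big]^2d\vartheta.$$

The trigonometric polynomial in brackets has a top Fourier coefficient of modulus $2^{-d-1}$, so Parseval's identity gives the claim.

There are at least $k/2$ choices of $n$, and each harmonic space has dimension at least $ck^{d-1}$. By rotation invariance,

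$$\mathbb E_{n,w}\langle Y,u\rangle^2\le Ck^{-d}\|u\|_\mu^2\qquad\text{for all }u\in L^2(\mu).\tag{20}$$

**Step 2: removing the smooth features.** Let $\mathcal H$ be the span of the harmonics with degree in $[k/2,k]$. Put $m_*=c_1k/\rho$, where $c_1<1$ is a small constant. If $m_*<1$, set $\Pi=0$.

Otherwise $\rho=r^{1/d}$. In that case, consider all products of a coordinate of some $b_\ell$ with a polynomial of degree at most $m_*$. Project them onto $\mathcal H$, and let $\Pi$ be the orthogonal projection onto the resulting span. Its rank is at most $Crm_*^d=Cc_1^dk^d$.

Define $e=(I-\Pi)Y$. Then $e\in\mathcal H$ and $\|e\|_\mu\le1$. For each realization of the network, (20) also holds with $e$ in place of $Y$. Moreover, $\mathbb E\|\Pi Y\|_\mu^2\le Cc_1^d$ by (20). We fix $c_1$ so small that

$$\mathbb E\langle e,y\rangle\ge c_0/2.\tag{21}$$

Put $A_\ell=\int e\,b_\ell\otimes\phi_\ell\,d\mu$. By Lemma A.4, every $\theta$ with $\|\theta\|\le\sqrt T$ satisfies

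$$\|f_\theta-y\|_\mu\ge\langle e,y\rangle-\sum_\ell\langle A_\ell,M_\ell\rangle-\omega\sqrt T.\tag{22}$$

With $C_\varepsilon$ large, (7) gives $\mathbb E\,\omega\sqrt T\le c_0/8$.

**Step 3: dyadic pieces.** For each integer $l\ge1$ there is a nonnegative polynomial kernel $\mathcal J_l(x\cdot z)$ of degree at most $l$ such that [15]

$$\int\mathcal J_l(x\cdot z)\,dz=1,\qquad \int\mathcal J_l(x\cdot z)|x-z|^2\,dz\le Cl^{-2}.$$

For a function $u$, put $u^{(1)}=\mathcal J_1*u$, and $u^{(l)}=(\mathcal J_l-\mathcal J_{l/2})*u$ for $l=2,4,8,\dots$. The kernels are invariant under $z\mapsto z^*$, so Lemma A.2 gives

$$\|b_\ell^{(j)}(x)\|_4\le Cj^{-1/2},\qquad \|\phi_\ell^{(m)}(x)\|_4\le Cm^{-3/2}.$$

Fix $\ell$ and let $A^{jm}=\int e\,b_\ell^{(j)}\otimes\phi_\ell^{(m)}d\mu$. We have three estimates:

$$\mathbb E\|A^{jm}\|_{\rm nuc}\le Cj^{-1/2}m^{-3/2},\qquad \mathbb E\|A^{jm}\|_F^2\le Ck^{-d}j^{-1}m^{-3},\qquad \operatorname{rank}A^{jm}\le C\min(j^d,m^d,r).\tag{23}$$

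The first follows from the triangle inequality and Cauchy–Schwarz. The second is (20) for $e$, applied to each matrix entry. The third holds because the values of a vector polynomial of degree $l$ span at most $Cl^d$ dimensions. Use the last two estimates when $\min(j^d,m^d,r)\le k^d$, and the first otherwise. This gives

$$\mathbb E\|A^{jm}\|_{\rm nuc}\le Cj^{-1/2}m^{-3/2}\Big(\frac{\min(j,m,\rho)}k\Big)^{d/2}.\tag{24}$$

**Step 4: summation.** By (23), $A_\ell=\sum_{j,m}A^{jm}$ converges absolutely. Since $e\in\mathcal H$, the term $A^{jm}$ vanishes unless $\max(j,m)\ge k/4$. By the choice of $\Pi$, we also have $\sum_jA^{jm}=0$ whenever $m\le m_*$. Splitting the remaining terms into those with $m\ge k/4$ and those with $j\ge k/4$, we get

$$\mathbb E\|A_\ell\|_{\rm nuc}\le Ck^{-\frac{d+3}2}\sum_j\frac{\min(j,\rho)^{d/2}}{j^{1/2}}+Ck^{-\frac{d+1}2}\sum_{m>m_*}\frac{\min(m,\rho)^{d/2}}{m^{3/2}}.$$

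Both sums run over powers of two and are geometric on each side of $\rho$. The first expression is at most $C/\Lambda(\rho,k)$. For $d\ne3$, the second is at most $C/\min_{k/\rho\le m\le k}\Lambda(k,m)$. For $d=3$, the terms with $m_*<m\le\rho$ are equal, which costs a factor $C\nu$. Therefore $\mathbb E\|A_\ell\|_{\rm nuc}\le C\nu/\Lambda$.

By (21) and (22),

$$\mathbb E\inf_{\|\theta\|\le\sqrt T}\|f_\theta-y\|_\mu\ge\frac{3c_0}8-\frac{C\nu\sqrt T}\Lambda.$$

This is at least $\varepsilon_0:=c_0/4$ when $T\le c\Lambda^2/\nu^2$. The expectation includes $(n,w)$, so the bound holds for some fixed pair. This proves Theorem 4.1(b). $\square$

**Step 5: gradient descent.** Under the hypotheses of Corollary 5.1(iii),

$$\|\theta_T\|_F^2\le\Big(\sum_t\eta_t\Big)\sum_t\eta_t\|G_t\|_F^2\le2T\mathcal L(0)\le T.$$

Sum the Frobenius estimate in (23) over the same pairs as in Step 4. Since $\rho\le\min(k,\sqrt r)$, this gives

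$$\mathbb E\|A_\ell\|_F\le Ck^{-\frac{d+3}2}+Ck^{-\frac{d+1}2}(\rho/k)^{3/2}\le C\sqrt r\,k^{-\frac{d+3}2}.$$

Apply (22) on the Euclidean ball of radius $\sqrt T$. For some fixed $(n,w)$, the expected error is at least $3c_0/8-C\sqrt{rT}\,k^{-(d+3)/2}$. Success therefore requires $rT\ge ck^{d+3}$. $\square$
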